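# The Approximation Threshold of Last Truck Scheduling with Multi-door Warehouses and a Fixed Number of Timeslots

Claude

*Autonomous unpublished manuscript*

## Abstract

In last truck scheduling, a retailer decides when the final truck of the day leaves each warehouse for each delivery station, so as to maximize the demand that can be delivered on the next day. Benidis, Paschos, Gross and Iosifidis obtained the approximation ratio $1-1/e$ when dock capacities apply at only one end of the connections, and left open the problem with capacities at both ends. There, general algorithms for two matroids give $1/2-\varepsilon$.

We determine the approximation threshold of the two-sided problem when the number of timeslots is fixed and every warehouse can dispatch at least two trucks per timeslot. For arbitrary inbound capacities and any fixed $\varepsilon>0$, a randomized polynomial-time algorithm covers $(1-1/e-\varepsilon)\cdot\mathrm{opt}$ in expectation, which matches the known hardness bound. Warehouses with a single door are also allowed if the stations served by each of them have inbound capacities within a constant factor of one another. For a fixed number of timeslots and no assumption on the capacities, we obtain the ratio $0.6$. The main tool is a rounding scheme that cancels the positive correlation created by a configuration LP, using correlated samples from a lifted relaxation.

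## 1 Introduction

### 1.1 Motivation

An order placed late in the day can be delivered on the next day only if a truck still has to leave, in time, from a warehouse that stocks the product. The last departures from the fulfillment centers (FCs) to the delivery stations (DSs) therefore determine which promises a retailer can make. These trucks compete for docks twice, when they are loaded and when they are unloaded.

Benidis et al. (2023) formulated this as a coverage problem, denoted $\mathcal P$. With only outbound or only inbound capacities, they obtain the ratio $1-1/e$ by pipage rounding, and they show that $\mathcal P$ inherits the $1-1/e$ hardness of maximum coverage. With both capacities the feasible schedules form the intersection of two matroids, and their rounding no longer applies. They propose Lagrangian heuristics and ask for an efficient algorithm with a better guarantee than the greedy ratio of $1/3$. The best published polynomial-time guarantee that we know of is $1/2-\varepsilon$, by local search (Lee et al., 2010).

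Behind their question is a basic one: does the second family of capacities make the problem harder to approximate? We study it for a fixed time granularity, such as hourly timeslots over one service day. The numbers of FCs, DSs and products, and all capacities, are part of the input.

### 1.2 Contributions

For any fixed number of timeslots, we show that the answer is no if every FC has outbound capacity at least two. The threshold is then exactly $1-1/e$. The same holds if each FC of capacity one serves DSs of comparable inbound capacity, and hence in all networks with uniform inbound capacities. In the remaining networks, still with a fixed number of timeslots, we prove the ratio $0.6$ (Theorem 1 in Section 4).

The difficulty lies in networks where DSs of very different sizes share the same docks. A DS with small capacity can draw its whole schedule from a configuration LP, and it keeps a $1-1/e$ fraction of its value after contention at the FCs. A DS with large capacity can draw its trucks independently, and it keeps a $1-1/e$ fraction after overlaps in coverage. Neither type can afford any further loss. However, one schedule drawn by a small DS may block, all at once, every departure that could serve some order of a large DS.

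Our algorithm (Section 5) compensates for each such event when it happens. It lowers the sampling rates of the large DSs on the affected departures, and gives them one jointly drawn set of trucks on those departures. The inequality
$$(1-p)\,e^{2p}\le 1+p$$
shows that covering an order with probability $p$ in this way offsets the variance caused by a drop of $2p$ in its rate. The large DSs can thus give up two doors in exchange for one, and the door that is saved goes to the small DSs (Section 6).

The running time is polynomial, but its exponent grows quickly with the number of timeslots and with $1/\varepsilon$. Our results concern approximability and are not meant to replace practical heuristics.

## 2 Literature Review

The model and its one-sided algorithms are due to Benidis et al. (2023), who build on Ageev and Sviridenko (2004). Brubaker et al. (2025) add sort centers, rolling capacities and labor constraints, and evaluate constraint programming and random-key methods experimentally.

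Monotone submodular maximization over one matroid has threshold $1-1/e$ (Feige, 1998; Calinescu et al., 2011). Over two matroids, Lee et al. (2010) obtain $1/2-\varepsilon$, and their result applies to $\mathcal P$ for any number of timeslots. Chekuri et al. (2026) reach the same ratio with a nearly maximum number of elements, while Feldman and Ward (2026) improve the ratio for many matroids. Dependent rounding in bipartite graphs (Gandhi et al., 2006) gives negative correlation among edges at a common vertex. This does not suffice for $\mathcal P$, because the trucks that cover an order can arrive in different timeslots.

Several of our ingredients are standard. Drawing one bundle per agent from a configuration LP, and giving each contested item to the agent who values it most, yields $1-1/e$ in auctions and assignment problems (Dobzinski and Schapira, 2006; Fleischer et al., 2011; see also Feige, 2009). Independent rounding followed by removal of the overflow handles a constant number of large budgets (Kulik et al., 2013). These arguments already handle networks in which all DSs are small, or all are large. Our local distributions are in the spirit of Sherali and Adams (1990), and we use the systematic sampling of Madow (1949).

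The new part is the combination of the two roundings without loss. For comparison, Qiu et al. (2025) combine XOS bidders with arbitrary succinctly described bidders, in a communication model, and obtain the ratio $1/2$.

## 3 Problem Definition

### 3.1 System Model

**Network.** There are FCs $i$, DSs $j$ and $T$ timeslots. A *departure slot*, or simply a slot, is a pair $a=(i,t)$. A *truck* $(a,j)$ leaves FC $i$ in timeslot $t$ and reaches DS $j$ in timeslot $t+\delta_{ij}$. The input specifies which trucks are allowed, which captures the cutoff times and any other forbidden departures. We consider only allowed trucks, and call an FC and a DS *connected* if there is such a truck between them.

**Demand.** An *order* $u$ consists of a DS $j(u)$, a product and a timeslot, and has demand $d_u\ge0$. A truck *covers* $u$ if it goes to $j(u)$, its FC stocks the product, and it leaves in the timeslot of $u$ or later. We write $\mathcal A_u$ for the set of slots $a$ such that $(a,j(u))$ covers $u$.

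**Capacities.** Slot $a=(i,t)$ has $c_a=c_i^{\mathrm{ob}}$ doors. The trucks of DS $j$ are partitioned by arrival time into at most $T$ *arrival groups*, each with capacity $c_j^{\mathrm{ib}}$. All capacities are positive integers.

### 3.2 Optimization Model

A set $S$ of trucks is *feasible* if it has at most $c_a$ trucks from each slot $a$, and at most $c_j^{\mathrm{ib}}$ trucks from each arrival group of each DS $j$. The problem is
$$\mathcal P:\qquad \mathrm{opt}=\max_{S\text{ feasible}}\ g(S),\qquad g(S)=\sum_{u\text{ covered by }S}d_u .$$

The original formulation also permits only one last truck per connection. As its authors note, this constraint can be ignored, since keeping only the latest truck of each connection preserves feasibility and coverage.

## 4 Theoretical Analysis of $\mathcal P$

### 4.1 Complexity and Guarantees

**Definition 1.** A network is *$R$-balanced* if $c^{\mathrm{ib}}_j\le R\,c^{\mathrm{ib}}_{j'}$ whenever DSs $j$ and $j'$ are connected to a common FC of outbound capacity one.

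In particular, a network in which every outbound capacity is at least two is $1$-balanced, whatever its inbound capacities are.

**Theorem 1.** *Fix integers $T,R\ge1$ and a constant $\varepsilon\in(0,1/4]$. For instances of $\mathcal P$ with $T$ timeslots, the following hold.*

1. *On $R$-balanced networks, a randomized polynomial-time algorithm returns a feasible schedule with expected value at least $(1-1/e-\varepsilon)\cdot\mathrm{opt}$.*
2. *On all networks, a randomized polynomial-time algorithm returns a feasible schedule with expected value at least $0.6\cdot\mathrm{opt}$.*
3. *It is NP-hard to achieve $(1-1/e+\varepsilon)\cdot\mathrm{opt}$, even with one DS and all outbound capacities equal to two.*

**Proof.** Parts 1 and 2 follow from Lemmas 1–7; see Appendix A.7. Part 3 is the known lower bound, which we recall there.

For input size $N$, the running time in part 1 is $N^{(RT/\varepsilon)^{O(1/\varepsilon)}}$.

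### 4.2 Problem Properties

We first create a gap between the inbound capacities. Let
$$\Gamma=\max\{R,\lceil 20T^3/\varepsilon^2\rceil\},\qquad M=\lceil1/\varepsilon\rceil .$$

**Lemma 1.** *For some $C\in\{1,\Gamma,\dots,\Gamma^{M-1}\}$, deleting the DSs with $C<c_j^{\mathrm{ib}}\le\Gamma C$ leaves an instance with optimum at least $(1-\varepsilon)\cdot\mathrm{opt}$.*

**Proof.** The $M$ choices delete disjoint sets of DSs, and $g$ is a sum over DSs. ∎

We try every $C$ and return the best schedule found. From now on, $C$ is fixed and those DSs are deleted. A DS is *small* if its inbound capacity is at most $C$, and *large* if it exceeds $\Gamma C$. Trucks and orders are called small or large according to their DS. The small DSs are numbered $k=1,\dots,n$. Each of them receives at most $H=CT$ trucks, and $H$ is a constant.

## 5 Solution Method for $\mathcal P$

### 5.1 Problem Reformulation

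A *bundle* of a small DS $k$ is a set $B$ of slots such that the trucks $(a,k)$, $a\in B$, are allowed and respect the inbound capacity of $k$. Let $g_k(B)$ be the demand they cover. A *pattern* on a set $B$ of slots is a set of large trucks that has at most one truck from each slot of $B$, and none from other slots.

The relaxation has four kinds of variables, all in $[0,1]$:

- $y_{kB}$, for each bundle $B$ of each small DS $k$;
- $x_{aj}$, for each large truck $(a,j)$;
- $z_{ua}$, for each large order $u$ and each $a\in\mathcal A_u$, with $z_{ua}=0$ for other $a$;
- a probability distribution $\nu_B$ over the patterns $P$ on $B$, for each set $B$ of at most $H$ slots.

We use the abbreviations
$$\beta_{ak}=\sum_{B\ni a}y_{kB},\qquad \ell_a=\sum_k\beta_{ak},\qquad \varphi_a=\sum_jx_{aj},\qquad z_u=\sum_az_{ua}.$$
Thus $\ell_a$ and $\varphi_a$ are the small and the large load of slot $a$. The linear program $\mathcal P_{LP}$ maximizes
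$$\sum_{k,B}g_k(B)\,y_{kB}+\sum_{u\text{ large}}d_uz_u$$
subject to
$$
\begin{aligned}
&\textstyle\sum_By_{kB}=1 &&\text{for all }k, &&(1)\\
&\ell_a+\varphi_a\le c_a &&\text{for all }a, &&(2)\\
&\textstyle\sum_{(a,j)\in G}x_{aj}\le c_j^{\mathrm{ib}} &&\text{for each arrival group }G\text{ of a large }j, &&(3)\\
&z_{ua}\le x_{a,j(u)},\quad z_u\le1 &&\text{for large }u,\ a\in\mathcal A_u, &&(4)\\
&\nu_B\big[(a,j)\in P\big]=x_{aj}/c_a &&\text{for all }B\text{ and large }(a,j)\text{ with }a\in B, &&(5)\\
&\nu_B\big[\text{a truck of }P\text{ from }B'\text{ covers }u\big]\ge\textstyle\sum_{a\in B'}z_{ua}/c_a &&\text{for all }B'\subseteq B\text{ and large }u. &&(6)
\end{aligned}
$$

A pattern describes what one sees on inspecting one random door at each slot of $B$. Constraint (6) is linear in $z$, so a pattern loses nothing to overlaps. The program has size $N^{O(H)}$. Fix an optimal solution with value $\mathrm{LP}$, and put $X_u=\sum_{a\in\mathcal A_u}x_{a,j(u)}$.

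**Lemma 2.** *The value $\mathrm{LP}$ is at least the optimum of the remaining instance. Moreover,*
$$\sum_{u\text{ large}}d_u\min\{1,X_u\}\le2\,\mathrm{LP}.$$

**Proof.** See Appendix A.1.

### 5.2 Approximation Algorithm

The algorithm uses two standard tools.

**Prices.** Given a bundle $B$ of DS $k$, assign each order that it covers to one slot of $B$ whose truck covers that order. The *price* $w_{kB}(a)$ is the total demand assigned to $a$. The prices of $B$ sum to $g_k(B)$, and any subset of its trucks covers at least the sum of their prices.

**Systematic sampling.** Given numbers $q_1,q_2,\ldots\in[0,1]$, place consecutive half-open intervals of these lengths on the real line. Draw $\zeta$ uniformly from $[0,1)$ and select the intervals that meet $\zeta+\mathbb Z$. Interval $j$ is selected with probability $q_j$. If $\sum_jq_j\le t$, the number selected is stochastically at most the random variable on $\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$.

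A *rounding rule* consists of numbers $\pi_{ak}\in[0,1/c_a]$ and two constants $\lambda>\Lambda>0$ such that $\gamma:=\lambda-\Lambda\le1$ and
$$(1-p)\,e^{\lambda p}\le1+\Lambda p\qquad\text{for all }p\in[0,1].\tag{7}$$
It determines the sampling rates
$$\gamma_{ak}=\gamma+\Lambda\sum_{l\le k}\beta_{al}\pi_{al},\qquad\rho_{ak}=\gamma_{ak}-\lambda\pi_{ak}.\tag{8}$$
Informally, the small DSs are revealed one at a time. The rate of a slot rises along $\gamma_{a0},\gamma_{a1},\dots$ while none of them asks for it. If DS $k$ is the first to ask, the rate drops to $\rho_{ak}$ and stays there.

**Algorithm 1 (rounding for $\mathcal P$).**

1. *Claims.* Each small DS $k$ independently draws a bundle $B_k$ with probabilities $y_{kB}$ and *claims* its slots. Given $B_k$, it draws a pattern $P_k$ from $\nu_{B_k}$. Independently of $P_k$, it *marks* each $a\in B_k$ independently with probability $c_a\pi_{ak}$.
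2. *Large trucks.* For each slot $a$:
   - If $a$ is claimed, let $k$ be its first claimant, meaning the one with the least index, and set $\theta_a=\rho_{ak}$. If $k$ marked $a$ and $P_k$ has a truck from $a$, schedule that truck.
   - If $a$ is unclaimed, set $\theta_a=\gamma_{an}$.
   - In both cases, also schedule a systematic sample of the large trucks $(a,j)$ with probabilities $\min\{1,\theta_ax_{aj}\}$, using an independent offset $\zeta_a$.
3. *Small trucks.* Let $F_a$ be the number of doors of $a$ that are still free. Schedule $(a,k)$ for the $F_a$ claimants with the highest prices $w_{kB_k}(a)$, or for all claimants if there are fewer.
4. *Trimming.* In every overfull arrival group of a large DS $j$, keep $c_j^{\mathrm{ib}}$ trucks chosen uniformly at random.

**Definition 2.** A rounding rule is *$\alpha$-admissible* if every slot $a$ has the following properties.

- **(i)** All $\rho_{ak}$ are nonnegative, and Step 2 never schedules more than $c_a$ trucks from $a$.
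- **(ii)** Either $\ell_a\le1$, or $\pi_{ak}=0$ for all $k$.
- **(iii)** For each $k$, let $E_k$ be any event that is determined by $B_k$ and implies $a\in B_k$. If $K$ counts the events $E_k$ that occur, then $\mathbb E\min\{K,F_a\}\ge\alpha\,\mathbb EK$.

The next lemma is the core of the analysis. For $\gamma=1$ it gives the usual bound for independent rounding, although the claims are arbitrarily correlated within each bundle.

**Lemma 3.** *Under an admissible rule, each large order $u$ is uncovered after Step 2 with probability at most $e^{-\gamma z_u}$.*

**Proof.** See Appendix A.2.

Unclaimed slots may be sampled at rates above one, so we must also check that the large DSs do not receive too many trucks.

**Lemma 4.** *Under an admissible rule, Step 2 schedules each large truck $(a,j)$ with probability at most $x_{aj}$, and Step 4 loses at most $2\varepsilon\,\mathrm{LP}$ in expectation.*

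**Proof.** See Appendix A.3.

Together, these lemmas give the guarantee of the algorithm.

**Lemma 5.** *Under an $\alpha$-admissible rule, Algorithm 1 returns a feasible schedule with expected value at least $\big(\min\{\alpha,1-e^{-\gamma}\}-2\varepsilon\big)\,\mathrm{LP}$.*

**Proof.** See Appendix A.4.

## 6 Rounding Rules

### 6.1 Balanced Networks

Take $\lambda=2$ and $\Lambda=1$, so that $\gamma=1$. Let $r_a=c_a-\varphi_a$ be the room that the large DSs leave at slot $a$. By (2), $\ell_a\le r_a$.

If $r_a\ge1$, the large DSs can simply go first. If $r_a$ is small, this could reject almost every claim, so they have to make way. Call $a$ *tight* if $\ell_a>0$ and $r_a<1$, and set
$$\pi_{ak}=\begin{cases}(1-r_a/2)/\varphi_a&\text{if }a\text{ is tight},\\[2pt]0&\text{otherwise.}\end{cases}\tag{9}$$

**Lemma 6.** *On an $R$-balanced network, (9) defines a $(1-1/e)$-admissible rounding rule.*

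**Proof.** See Appendix A.5.

### 6.2 Arbitrary Networks

An FC with a single door cannot give up two. For general networks we therefore use a different exchange rate and accept a small loss.

Replace each slot $a$ by $\min\{c_a,J\}$ copies of capacity one, where $J$ is the number of DSs. A copy of a truck covers the same orders and lies in the same arrival group as the original. The optimum does not change, and merging copies turns a feasible solution into a feasible schedule of the same value. Lemmas 1–5 apply unchanged to the new instance, in which every $c_a$ equals one.

Take $\lambda=2.4$ and $\Lambda=1.48$, so that $\gamma=0.92$. With $A=\Lambda/\lambda=37/60$, set
$$\pi_{ak}=\frac{1-A}{\prod_{l\le k}(1-A\beta_{al})}.\tag{10}$$

**Lemma 7.** *If every slot has capacity one, (10) defines a $0.601$-admissible rounding rule.*

**Proof.** See Appendix A.6.

## 7 Discussion & Conclusions

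For a fixed number of timeslots, last truck scheduling with both inbound and outbound capacities has threshold $1-1/e$ whenever every FC has at least two doors. The same holds on $R$-balanced networks for any fixed $R$. On these networks, having capacities at both ends costs nothing in approximability.

Two cases are not settled here. If single-door FCs serve DSs of widely different sizes, we only place the threshold, for fixed $T$, between $0.6$ and $1-1/e$. If $T$ is part of the input, the bundles can no longer be enumerated and our algorithm is not polynomial. It would also be useful to learn whether bundles and patterns can be generated on demand in practice.

## References

- A. Ageev and M. Sviridenko (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8(3).
- K. Benidis, G. Paschos, M. Gross and G. Iosifidis (2023). Last truck scheduling for middle-mile next-day delivery coverage. arXiv:2310.18388.
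- K. Brubaker, K. Booth, M. Schuetz, P. Loick, J. Shen, A. Ramamurthy and G. Paschos (2025). Optimization of next-day delivery coverage using constraint programming and random key optimizers. arXiv:2504.18749.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6).
- C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen (2026). Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.
- S. Dobzinski and M. Schapira (2006). An improved approximation algorithm for combinatorial auctions with submodular bidders. *SODA*.
- U. Feige (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4).
- U. Feige (2009). On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39(1).
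- M. Feldman and J. Ward (2026). Submodular maximization over a matroid $k$-intersection: multiplicative improvement over greedy. arXiv:2602.08473.
- L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko (2011). Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research* 36(3).
- R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53(3).
- A. Kulik, H. Shachnai and T. Tamir (2013). Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research* 38(4).
- J. Lee, M. Sviridenko and J. Vondrák (2010). Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35(4).
- W. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20(3).
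- F. Qiu, S. M. Weinberg and Q. Zhang (2025). The communication complexity of combinatorial auctions with additional succinct bidders. arXiv:2512.06585.
- H. Sherali and W. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3(3).

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Take a feasible schedule, and let $y$ and $x$ be its indicator vectors. For each covered large order $u$, set $z_{ua}=1$ for one slot $a$ whose scheduled truck covers $u$. Set all other $z$-variables to zero. Then (1)–(4) hold, and the objective equals the value of the schedule.

Place the scheduled trucks of each slot at distinct doors. To sample from $\nu_B$, choose a uniformly random door at each $a\in B$ and collect the large trucks found there. This gives (5). The right side of (6) is nonzero only if $B'$ contains the slot $a$ with $z_{ua}=1$. In that case the covering truck is collected with probability $1/c_a$, so (6) holds.

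For the second claim, keep the optimal $x$ and $y$. Let $\nu'_B$ treat the slots of $B$ independently, choosing truck $(a,j)$ at slot $a$ with probability $x_{aj}/c_a$. This is possible by (2). For $a\in\mathcal A_u$, set
$$z'_{ua}=\frac{x_{a,j(u)}}{2\max\{1,X_u\}}.$$
Constraints (4) and (5) hold. To check (6), let $t=\sum_{a\in B'\cap\mathcal A_u}x_{a,j(u)}/c_a$, so that $t\le X_u$. The left side of (6) is at least
$$1-e^{-t}\ \ge\ \frac{\min\{1,t\}}2\ \ge\ \frac{t}{2\max\{1,X_u\}},$$
and the last expression is its right side. The new solution is feasible and has $z'_u=\min\{1,X_u\}/2$. Its value is at most $\mathrm{LP}$, which proves the claim. ∎

### A.2 Proof of Lemma 3

Fix $u$ and reveal the draws of the small DSs in order. Let $\theta_a^{(k)}=\rho_{al}$ if slot $a$ has first claimant $l\le k$, and $\theta_a^{(k)}=\gamma_{ak}$ otherwise. Let $I_k$ indicate that no truck scheduled from $P_1,\dots,P_k$ covers $u$. Define
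$$V_k=I_k\exp\Big(-\sum_az_{ua}\theta_a^{(k)}\Big),\qquad\text{so that}\quad V_0=e^{-\gamma z_u}.$$
We show that $V_k$ is a supermartingale.

Condition on the draws of DSs $1,\dots,k-1$, and let $U$ be the set of slots that they have not claimed. Put
$$p=\sum_{a\in U\cap B_k}z_{ua}\pi_{ak},\qquad\Delta=\Lambda\sum_{a\in U}z_{ua}\beta_{ak}\pi_{ak}.$$
Then $0\le p\le z_u\le1$, and $\Lambda\,\mathbb Ep=\Delta$. By (8),
$$\sum_az_{ua}\theta_a^{(k)}-\sum_az_{ua}\theta_a^{(k-1)}=\Delta-\lambda p.$$

Now condition on $B_k$ as well, and let $B'$ be the set of marked slots in $U\cap B_k$. Every truck of $P_k$ from $B'$ is scheduled. Since $B'$ is independent of $P_k$, constraint (6) shows that these trucks cover $u$ with probability at least
$$\mathbb E\sum_{a\in B'}z_{ua}/c_a=p.$$
By (7), the conditional expectation of $V_k$ is therefore at most
$$V_{k-1}\,e^{-\Delta}(1-p)e^{\lambda p}\le V_{k-1}\,e^{-\Delta}(1+\Lambda p).$$
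Averaging over $B_k$ gives at most $V_{k-1}e^{-\Delta}(1+\Delta)\le V_{k-1}$. Hence $\mathbb EV_n\le V_0$.

Finally, condition on all of Step 1. We have $\theta_a=\theta_a^{(n)}$, and the systematic samples at different slots are independent. By (4), they all miss $u$ with probability
$$\prod_{a\in\mathcal A_u}\big(1-\min\{1,\theta_ax_{a,j(u)}\}\big)\le\exp\Big(-\sum_a\theta_az_{ua}\Big).$$
So $u$ is uncovered with probability at most $\mathbb EV_n\le e^{-\gamma z_u}$. ∎

### A.3 Proof of Lemma 4

Let $S$ be the set of large trucks after Step 2.

**Marginals.** Fix $a$ and omit it from the subscripts of $\beta,\pi,\gamma_k,\rho$. Let $Q_k=\prod_{l\le k}(1-\beta_l)$, so that $k$ is the first claimant with probability $Q_{k-1}\beta_k$. By (5) and a union bound, $\Pr[(a,j)\in S]\le\mu_nx_{aj}$, where
$$\mu_k=\sum_{l\le k}Q_{l-1}\beta_l(\pi_l+\rho_l)+Q_k\gamma_k.$$
We have $\mu_0=\gamma$. By (8) and $\gamma=\lambda-\Lambda$,
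$$\mu_k-\mu_{k-1}=Q_{k-1}\big[\beta_k(\pi_k+\rho_k-\gamma_k)+\gamma_k-\gamma_{k-1}\big]=(1-\gamma)\,Q_{k-1}\beta_k\pi_k.$$
Since $\pi_k\le1$ and $\sum_kQ_{k-1}\beta_k\le1$, it follows that $\mu_n\le1$.

**A coupling.** Let $v=(a,j)$ be a large truck with $\Pr[v\in S]>0$. We couple $S$ with a set $S^v$ that has the law of $S$ conditioned on $v\in S$, so that they differ at no more than $5H$ slots in expectation.

Let $\xi_k$ denote all draws of DS $k$. The set $S$ is a function of the independent variables $\xi_1,\dots,\xi_n$ and the offsets. If all $\pi_{ak}$ vanish, the event $v\in S$ depends only on $\zeta_a$. We then redraw $\zeta_a$ from its conditional law, which affects one slot.

Otherwise $\ell_a\le1$, by property (ii). Independently draw $k$ from the law of the first claimant of $a$ given $v\in S$, where $k=n+1$ means that there is none and $\xi_{n+1}$ is a constant. The event "$k$ is the first claimant and $v\in S$" is the intersection of the events $a\notin B_l$, for $l<k$, with an event that depends only on $(\xi_k,\zeta_a)$. We can therefore realize the conditioning as follows:

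- Redraw $(\xi_k,\zeta_a)$ from its conditional law.
- For each $l<k$ that claims $a$, redraw $\xi_l$ conditioned on $a\notin B_l$.

In expectation, at most $1+\ell_a\le2$ of the DSs are redrawn. The trucks from a slot other than $a$ change only if that slot lies in the old or the new bundle of a redrawn DS. So the expected number of affected slots is at most $4H+1\le5H$.

**Overflow.** Fix a large DS $j$ and write $c=c_j^{\mathrm{ib}}$. Since $c>\Gamma C$,
$$5H/c\le5T/\Gamma\le\varepsilon^2/(4T^2).$$
For an arrival group $G$ of $j$, let $L_G=|S\cap G|$. The marginal bound and (3) give $\mathbb EL_G\le c$. Each slot has at most one truck to $j$, so the coupling yields
$$\operatorname{Var}L_G=\sum_{v\in G}\Pr[v\in S]\,\big(\mathbb E[L_G\mid v\in S]-\mathbb EL_G\big)\le5Hc.$$
Let $D=\frac1c\sum_G(L_G-c)_+$, summed over the arrival groups of $j$. Then $\mathbb ED\le T\sqrt{5H/c}\le\varepsilon/2$. A change at one slot changes $D$ by at most $1/c$, so the coupling also gives
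$$\mathbb E[D\mid v\in S]\le\mathbb ED+5H/c\le\varepsilon.$$

Given $S$, Step 4 removes any particular truck of $j$ with probability at most $D$. An order $u$ of $j$ therefore loses its coverage with probability at most
$$\mathbb E\big[D\cdot\mathbf 1\{S\text{ covers }u\}\big]\le\min\Big\{\mathbb ED,\ \sum_{v\text{ covers }u}\Pr[v\in S]\,\mathbb E[D\mid v\in S]\Big\}\le\varepsilon\min\{1,X_u\}.$$
Multiplying by $d_u$, summing over all large orders and applying Lemma 2 completes the proof. ∎

### A.4 Proof of Lemma 5

The outbound capacities hold by property (i) and Step 3. Each small DS receives a subset of a bundle, and Step 4 enforces the capacities of the large DSs. So the schedule is feasible.

Fix a slot $a$. For $t>0$, let $K_t$ count its claimants with price at least $t$. Step 3 accepts exactly $\min\{K_t,F_a\}$ of them. By property (iii), the expected total price accepted at $a$ is
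$$\int_0^\infty\mathbb E\min\{K_t,F_a\}\,dt\ \ge\ \alpha\int_0^\infty\mathbb EK_t\,dt=\alpha\sum_k\sum_{B\ni a}y_{kB}\,w_{kB}(a).$$
Summing over $a$, the small DSs obtain at least $\alpha\sum_{k,B}g_k(B)y_{kB}$ in expectation.

By Lemma 3 and concavity, a large order is covered before trimming with probability at least $1-e^{-\gamma z_u}\ge(1-e^{-\gamma})z_u$. Adding the two contributions and subtracting the loss in Lemma 4 gives the bound. ∎

### A.5 Proof of Lemma 6

Write $\alpha=1-1/e$. Inequality (7) holds because $\ln\frac{1+p}{1-p}\ge2p$ on $[0,1)$, and it is trivial at $p=1$. Property (ii) holds because tight slots have $\ell_a\le r_a<1$.

Fix a slot and omit it from the subscripts. For events $E_k$ as in property (iii), let $m_k=\Pr[E_k]\le\beta_k$ and $m=\sum_km_k=\mathbb EK$. These events are independent, and $m\le\ell\le r$.

**Slots that are not tight.** Here $\theta=1$ and no pattern truck is scheduled. Since $\varphi\le c$, property (i) holds. If $\ell=0$, property (iii) is trivial, so assume $r\ge1$.

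The number $F$ of free doors is independent of $K$. It stochastically dominates the variable on $\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$. Since $\min\{K,\cdot\}$ is linear between consecutive integers,
$$\mathbb E\min\{K,F\}\ge\mathbb E\min\{K,r\}\ge r\,\mathbb E\big[1-(1-1/r)^K\big]\ge r\,(1-e^{-m/r})\ge\alpha m.$$
The last two steps use $\mathbb E(1-1/r)^K=\prod_k(1-m_k/r)$ and $m\le r$.

**Tight slots: property (i).** A tight slot has $\ell>0$ and $\varphi>0$, so its FC is connected to both a small and a large DS. Their inbound capacities differ by a factor greater than $\Gamma\ge R$. As the network is $R$-balanced, $c\ge2$.

Put $b=r/2<1/2$, $f=1-b$ and $s_k=\sum_{l\le k}\beta_l$. Then $\pi=f/(c-r)$, and $\pi\le1/c$ because $c\ge2$. By (8),
$$\gamma_n\varphi=c-r+f\ell\le c,\qquad\rho_k\varphi=c-2+fs_k\in[c-2,\,c-1].$$
So all rates are nonnegative. An unclaimed slot receives at most $c$ trucks. A claimed slot receives at most $c-1$ sampled trucks and one pattern truck. This proves property (i).

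**Tight slots: property (iii).** Condition on all the bundles and suppose that $K\ge1$. Let $s=s_{k_0}$, where $k_0$ is the first claimant. Let $Y$ indicate that a pattern truck is scheduled from this slot, and let $Z$ indicate that its systematic sample has $c-1$ trucks. Then $Y$ and $Z$ are independent, with $\mathbb EY=\pi\varphi=f$ and $\mathbb EZ\le fs$. Since $F\ge2-Y-Z$,
$$\Pr[F\ge1]\ge1-f^2s,\qquad\mathbb E\min\{2,F\}\ge2-f-fs.\tag{11}$$

Let $k^*$ be the least index for which $E_k$ occurs. Define $W=\sum_{k>k^*}m_k$, with $W=0$ when $K=0$. Since $k_0\le k^*$, we have
$$s\le\ell-W\le2b-W.$$
Removing the conditioning, independence of the $E_k$ gives
$$\mathbb EW=\sum_km_k\Pr[E_l\text{ occurs for some }l<k]=\mathbb E(K-1)_+,\tag{12}$$
$$\mathbb E\big[W\mathbf 1\{K=1\}\big]=\sum_{k<l}m_l\Pr[\text{only }E_k\text{ occurs}]\le\Pr[K=2].\tag{13}$$
In (13), each term equals $1-m_l$ times the probability that exactly $E_k$ and $E_l$ occur.

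Apply the first bound of (11) when $K=1$ and the second when $K\ge2$. Using $2-f-2bf=f+2b^2$ and $f^2=f-fb$, we get
$$\mathbb E\min\{K,F\}\ge(1-2bf^2)\Pr[K=1]+(f+2b^2)\Pr[K\ge2]+f\,\mathbb EW-fb\,\mathbb E\big[W\mathbf 1\{K=1\}\big].$$
Put $\sigma=3b^2-b$. By (12) and (13), the right side is at least $\mathbb Eh(K)$, where $h(0)=0$ and
$$
\begin{aligned}
h(1)&=1-2bf^2=f+\sigma+b^2(1-2b),\\
h(2)&=2f+2b^2-fb=2f+\sigma,\\
h(t)&=tf+2b^2=tf+\sigma+b(1-b)\qquad(t\ge3).
\end{aligned}
$$
Thus $h(t)\ge tf+\sigma$ for all $t\ge1$, and
$$\mathbb E\min\{K,F\}\ge fm+\sigma\Pr[K\ge1].$$

Since $m<1$, we have $\alpha m\le1-e^{-m}\le\Pr[K\ge1]\le m$. If $\sigma\le0$, the bound is at least $(1-2b+3b^2)\,m\ge2m/3$. If $\sigma>0$, it is at least
$$\big(1-(1+\alpha)b+3\alpha b^2\big)\,m\ \ge\ \Big(1-\frac{(1+\alpha)^2}{12\alpha}\Big)m\ \ge\ 0.648\,m.$$
In both cases it is at least $\alpha m$. ∎

### A.6 Proof of Lemma 7

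**Inequality (7).** For $t\ge1$, the coefficient of $p^t$ in $(1-p)e^{\lambda p}$ is $\lambda^{t-1}(\lambda-t)/t!$, which is negative for $t\ge3$. Using $p^3\ge3p/16-1/32$, we obtain for $p>0$
$$\frac{(1-p)e^{2.4p}-1}{p}\le1.4+0.48p-0.576p^2-0.9216p^3\le1.4288+0.3072p-0.576p^2<1.48.$$

**Properties (i) and (ii).** Fix a slot, and define $s_k$, $m$ and $W$ as in Appendix A.5. By (2), $\ell\le1$, which gives property (ii), and $\varphi\le1-\ell$. Also,
$$\pi_k\le\frac{1-A}{1-As_k}\le1.$$
Put $\pi_0=1-A$. Then $\lambda\pi_0=\gamma$ and $\lambda(\pi_k-\pi_{k-1})=\Lambda\beta_k\pi_k$. By (8), $\gamma_k=\lambda\pi_k$ and $\rho_k=0$. A claimed slot therefore receives at most its pattern truck. An unclaimed slot receives at most one truck, because
$$\gamma_n\varphi\le\gamma\,\frac{1-\ell}{1-A\ell}\le1.$$
This proves property (i).

**Property (iii).** Assume $m>0$. Condition on bundles for which $K\ge1$, and let $k_0$ be the first claimant. As before, $s_{k_0}\le\ell-W$. The door is taken by a large truck with probability
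$$\pi_{k_0}\varphi\le\frac{(1-A)(1-\ell)}{1-A(\ell-W)}\le\frac{(1-A)(1-m)}{1-Am}\,(1-AW).$$
Here we used $\big(1-A(\ell-W)\big)(1-AW)\ge1-A\ell$, the inequality $m\le\ell$, and the fact that $(1-t)/(1-At)$ decreases on $[0,1]$.

Let $q=\Pr[K\ge1]\ge1-e^{-m}$. By (12), $\mathbb EW=m-q$. Hence
$$\mathbb E\min\{K,F\}\ge q-\frac{(1-A)(1-m)}{1-Am}\big(q-A(m-q)\big),$$
which rearranges to
$$\frac{1-Am}{m}\,\mathbb E\min\{K,F\}\ge\frac qm\big[A^2+(1-A-A^2)m\big]+A(1-A)(1-m).$$

For $A=37/60$ we have $1-A-A^2>0$. The function $(1-e^{-m})/m=\int_0^1e^{-mt}\,dt$ is convex, and its tangent at $m=1/2$ gives $q/m\ge0.9673-0.3609\,m$. For $m\le1$, the right side is therefore at least
$$A^2(0.9673-0.3609\,m)+A(1-A)(1-m)\ \ge\ 0.6042-0.3737\,m\ \ge\ 0.601\,(1-Am).$$
Thus $\mathbb E\min\{K,F\}\ge0.601\,m$. ∎

### A.7 Proof of Theorem 1

For the value of $C$ given by Lemma 1, Lemma 2 shows that $\mathrm{LP}\ge(1-\varepsilon)\cdot\mathrm{opt}$. By Lemma 5, an $\alpha$-admissible rule then gives expected value at least
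$$\big(\min\{\alpha,1-e^{-\gamma}\}-3\varepsilon\big)\cdot\mathrm{opt}.$$
The algorithm solves and rounds $M$ linear programs of size $N^{O(H)}$, where $H\le T\,\Gamma^{M-1}\le(RT/\varepsilon)^{O(1/\varepsilon)}$.

For part 1, apply Lemma 6, where $\gamma=1$, with $\varepsilon/3$ in place of $\varepsilon$.

For part 2, split the slots as in Section 6.2 and apply Lemma 7, which does not use balancedness. Take $R=1$ in the definition of $\Gamma$ and $\varepsilon=1/3000$. Since $1-e^{-0.92}>0.601$, the ratio is at least $0.6$.

For part 3, Feige (1998) proved the following for every $\varepsilon>0$. Given a set system and an integer $k$, it is NP-hard to distinguish the case that $k$ sets cover all elements from the case that any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction of them. Following Benidis et al. (2023), create one product per element, one FC per set that stocks the products of that set, and one DS with inbound capacity $k$. Give each product unit demand in the first timeslot, and let all allowed trucks depart and arrive in that timeslot. Give each FC outbound capacity two, which is never binding. The feasible schedules are then exactly the choices of at most $k$ sets, with the same objective value. ∎
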